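\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\def\a{\mathfrak{a}}
\def\g{\mathfrak{g}}
\def\R{{\bf R}}
\def\C{{\bf C}}
\def\E{{\bf E}}
\def\K{\mathcal{K}}
\def\Ql{\overline{\bf Q}_\ell}
\DeclareMathOperator{\Imm}{Imm}
\DeclareMathOperator{\Ad}{Ad}

\begin{document}

\begin{center}
CHARACTER SUMS OF INTEGRAL KERNELS ON WEYL CHAMBERS:\\
POSITIVITY AND THE DYNKIN DIAGRAM
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The heat, Newton, Poisson and Green kernels of a flat complex symmetric space are given by alternating sums over the Weyl group, and these sums are positive on the Weyl chamber. We replace the sign by an arbitrary irreducible character and ask whether positivity survives.

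For an irreducible root system of rank at least $2$ (at least $3$ for the Newton kernel), and for each of the four kernels, we prove that it survives for all characters if and only if the Dynkin diagram has no branch point. In type $D_n$ it survives exactly for the characters given by two nested partitions. These are the Springer characters of the nilpotent orbits in characteristic $2$. In the types $E$ we prove positivity for the Springer characters of the complex nilpotent orbits and its failure for the exterior square of the reflection representation, but we do not determine the full list. We apply the results to the Dyson Brownian Motion.
\end{abstract}

\section{Introduction and notations}

The invariant kernels of a flat symmetric space of complex type, and those of the Dyson Brownian Motion, come from Euclidean kernels by a signed summation over the Weyl group $W$. For the heat kernel this is the reflection principle (\cite{KM,GZ,Grabiner}). Graczyk and Sawyer \cite{GS} showed that the same rule produces the Newton and Poisson kernels and the Green function of the ball. Two-sided estimates for the first two were obtained in \cite{GLS}. In spite of the cancellations, the alternating sums are positive when both arguments lie in the same chamber (see also \cite{GR}).

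The sign $\epsilon$ is only one of the irreducible characters of $W$. To every irreducible character $\chi$ and every Euclidean kernel $\K$ we can attach the sum
\begin{equation}\label{sum}
\K^\chi(X,Y)=\sum_{w\in W}\chi(w)\,\K(X,w\cdot Y).
\end{equation}
Up to the factor $\chi(1)/|W|$, this is the kernel of the same problem for functions of symmetry type $\chi$. The aim of this paper is to answer the following question: \emph{for which root systems are all the sums \eqref{sum} positive on the Weyl chamber?}

Our main results are Theorems \ref{main} and \ref{mainD}. The first says that, for an irreducible root system and for any one of the four kernels, all the sums are nonnegative exactly when the Dynkin diagram has no branch point, that is, in the types $A$, $B$, $C$, $F_4$ and $G_2$. We then have the stronger inequality
\begin{equation}\label{schur}
\K^\chi(X,Y)\ \geq\ \chi(1)\,\K^\epsilon(X,Y),
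\end{equation}
which also holds for the heat kernel of every $W$-invariant open set. The second theorem treats type $D_n$ character by character. If $\chi$ corresponds to the pair of partitions $\{\lambda,\mu\}$, then \eqref{schur} holds when one Young diagram contains the other, and otherwise each of the four sums takes negative values. Thus the sign of a real integral kernel singles out the Springer characters of the nilpotent orbits of $\mathfrak{so}(2n)$ in characteristic $2$. For the individual characters of $E_6$, $E_7$ and $E_8$ our answer is partial (Corollary \ref{mainE}).

The closest earlier result is due to Stembridge \cite{Stembridge}. He proved that the immanants of a totally positive matrix satisfy the analogue of Schur's inequality \cite{Schur}, and this contains \eqref{schur} for the heat kernel of the whole space in type $A$. The reduction to products of the elements $1+s_i$, and the use of Young's matrices to treat such products, come from his work and that of Greene \cite{Greene}. Haiman \cite{Haiman} proved that the irreducible characters of the Hecke algebra of type $A$ are positive on the Kazhdan--Lusztig basis. That stronger property already fails in type $B_2$; see Trinh \cite{Trinh}, who relates Haiman's conjecture to Springer representations. Immanants and traces of type $BC$ are studied by Skandera \cite{Skandera}, and heat kernels attached to one-dimensional characters by Stempak \cite{Stempak}. A different positivity property, which characterizes the special representations, was found by Lusztig \cite{Lusztig}. To our knowledge, the sign of \eqref{sum} has not been considered for characters of higher degree outside type $A$.

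We now fix the notation. Throughout, $\Sigma$ is an irreducible reduced crystallographic root system spanning $\a=\R^d$, with $d\geq2$. The simple roots are $\alpha_1,\dots,\alpha_d$, the simple reflections are $s_1,\dots,s_d$ and the open positive chamber is $\a^+$. We put $\pi(X)=\prod_{\alpha>0}\alpha(X)$, so that the invariant kernels of \cite{GS} are $\K^\epsilon(X,Y)/(|W|\,\pi(X)\,\pi(Y))$. The irreducible representations of $W$ are defined over $\R$, and we extend their characters linearly to $\R[W]$.

In Section \ref{sums} we write the sums \eqref{sum} as averages over Brownian paths and deduce a sufficient condition for \eqref{schur}. In Section \ref{asymp} we compute their leading term at the origin and find singular points where it is negative. The classification follows in Section \ref{class}, and Section \ref{dyson} gives its stochastic meaning. The sufficient condition is verified type by type in Appendix \ref{app}.

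\section{Character sums of kernels on the Weyl chamber}\label{sums}

\subsection{Definitions}

Let $B$ be the open unit ball of $\a$ and let $|\partial B|$ be the area of its boundary. The four \emph{classical kernels} are the heat, Newton and Poisson kernels
\begin{gather*}
p_t(X,Y)=\frac{e^{-|X-Y|^2/4t}}{(4\pi t)^{d/2}},\qquad
N(X,Y)=\frac{c_d}{|X-Y|^{d-2}},\\
P(X,Y)=\frac{1-|X|^2}{|\partial B|\,|X-Y|^d},
\end{gather*}
and the Green function $G_B$ of the ball. Here $c_d=1/((d-2)|\partial B|)$, and $N$ is considered only for $d\geq3$. Unlike \cite{GS}, we take $N$ and $G_B$ with the positive sign. For $d\geq3$,
\[
G_B(X,Y)=N(X,Y)-c_d\,\bigl(1-2\langle X,Y\rangle+|X|^2|Y|^2\bigr)^{1-d/2}.
\]

For a $W$-invariant open set $\Omega$, let $p_{\Omega,t}$ be the transition density of the Brownian Motion with generator $\Delta$ killed on leaving $\Omega$. It is continuous on $\Omega\times\Omega$ (\cite[Chap.~2]{CZ}). If $d\geq3$ or $\Omega$ is bounded, let $G_\Omega=\int_0^\infty p_{\Omega,t}\,dt$. In particular $p_t=p_{\a,t}$ and $N=G_\a$.

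An inequality holds \emph{on the chamber} if it holds for all $X,Y\in\a^+$ in the domain of the kernel, and for all $t>0$ in the case of a heat kernel. The domain is $B\times\partial B$ for $P$, and it excludes $X=Y$ for $N$ and $G_\Omega$.

\begin{definition}
Let $\chi$ be an irreducible character of $W$ and let $e_i=(1+s_i)/2\in\R[W]$.
\begin{enumerate}
\item We say that $\chi$ satisfies the \emph{Schur inequality} if \eqref{schur} holds on the chamber for $\K=P$ and for all the kernels $p_{\Omega,t}$ and $G_\Omega$.
\item We say that $\chi$ is \emph{wall-positive} if $\chi(e_{i_1}e_{i_2}\cdots e_{i_m})\geq0$ for every finite sequence $i_1,\dots,i_m$.
\item We say that $\chi$ has a \emph{positive basis} if, in some basis of a real representation with character $\chi$, all the matrices of $e_1,\dots,e_d$ have nonnegative entries.
\end{enumerate}
\end{definition}

A character with a positive basis is clearly wall-positive.

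\subsection{The method of successive reflections}

Let $\beta_t$ be the Brownian Motion started at $X\in\a^+$, and let $Z_t$ be the point of $W\cdot\beta_t$ which lies in $\overline{\a^+}$. When $\beta_t$ is regular, define $w_t\in W$ by $\beta_t=w_t\cdot Z_t$.

Let $F_i$ be the set of points of $\overline{\a^+}$ at which $\alpha_i$ is the only vanishing simple root. Subspaces of codimension $2$ are polar, so almost surely $Z$ stays in $\a^+\cup F_1\cup\dots\cup F_d$. Let $\tau_1$ be the exit time of $Z$ from $\a^+$. If $Z_{\tau_k}\in F_{i_k}$, put
\[
\tau_{k+1}=\inf\{t>\tau_k\colon Z_t\notin\a^+\cup F_{i_k}\}.
\]
These stopping times and the indices $i_k$ depend only on $Z$. We have $\tau_k\to\infty$, because two different simple roots would vanish on $Z$ at a finite limit of the $\tau_k$.

\begin{prop}\label{reflect}
Let $\zeta$ be a positive constant or, if $X\in B$, the exit time from $B$. Let $m$ be the number of $k\geq1$ with $\tau_k<\zeta$. Then, in $\R[W]$,
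\[
\E[\,w_\zeta\mid Z\,]=e_{i_1}e_{i_2}\cdots e_{i_m}.
\]
\end{prop}

\begin{proof}
Both $\zeta$ and $m$ are functions of $Z$, and $\beta_\zeta$ is almost surely regular. For $0\leq k\leq m$, the path $\beta$ is regular on some interval ending at $\min(\tau_{k+1},\zeta)$. Indeed, this is clear for $k=0$ and for $k=m$, and in the other cases it follows from $\alpha_{i_k}(Z_{\tau_{k+1}})>0$. Let $u_k\a^+$ be the chamber which contains $\beta$ on that interval. Then $u_0=1$, $u_m=w_\zeta$, and $\beta_{\tau_k}\in u_{k-1}F_{i_k}$ for $1\leq k\leq m$.

The set $W\cdot(\a^+\cup F_i)$ is a disjoint union of $W$-translates of the open set $\a^+\cup F_i\cup s_i\a^+$. Hence during $[\tau_k,\tau_{k+1})$ the path stays in $u_{k-1}(\a^+\cup F_{i_k}\cup s_{i_k}\a^+)$. It follows that
\[
u_k=u_{k-1}\,s_{i_k}^{\xi_k},\qquad \xi_k\in\{0,1\},\qquad
w_\zeta=s_{i_1}^{\xi_1}\cdots s_{i_m}^{\xi_m}.
\]

Now reflect the part of the path after $\tau_k$ in the wall through $\beta_{\tau_k}$. By the strong Markov property this preserves the law of $\beta$, and it does not change $Z$. If $k\leq m$, the reflection is $u_{k-1}s_{i_k}u_{k-1}^{-1}$, and it multiplies $u_k,\dots,u_m$ on the left. So it replaces $\xi_k$ by $1-\xi_k$ and fixes the other $\xi_j$. The conditional law of $(\xi_1,\dots,\xi_m)$ given $Z$ is therefore uniform on $\{0,1\}^m$, and the formula follows.
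\end{proof}

\begin{theorem}\label{suff}
A wall-positive character $\chi$ satisfies the Schur inequality. In particular, $\K^\chi>0$ on the chamber for each classical kernel $\K$.
\end{theorem}

\begin{proof}
Let $X\in\Omega\cap\a^+$. The exit time $T$ from $\Omega$ is a function of $Z$. For a bounded Borel function $f\geq0$ on $\Omega\cap\a^+$ and any character $\chi$, Proposition \ref{reflect} with $\zeta=t$ gives
\begin{align*}
\int_{\Omega\cap\a^+}p_{\Omega,t}^\chi(X,Y)\,f(Y)\,dY
&=\E[\chi(w_t)\,f(Z_t);\ t<T]\\
&=\E[\chi(e_{i_1}\cdots e_{i_m})\,f(Z_t);\ t<T].
\end{align*}
For $\chi=\epsilon$ only the event $m=0$ contributes, since $\epsilon(e_i)=0$. Thus $p^\epsilon_{\Omega,t}$ is the Dirichlet heat kernel of $\Omega\cap\a^+$, and
\[
\int\bigl(p_{\Omega,t}^\chi-\chi(1)\,p_{\Omega,t}^\epsilon\bigr)(X,Y)\,f(Y)\,dY
=\E[\chi(e_{i_1}\cdots e_{i_m})\,f(Z_t);\ m\geq1,\ t<T].
\]
The right side is nonnegative when $\chi$ is wall-positive. Continuity in $Y$ gives \eqref{schur} for $p_{\Omega,t}$, and integration in $t$ gives it for $G_\Omega$. For $P$ we repeat the computation with $\zeta$ the exit time from $B$ and with $f$ defined on $\partial B\cap\a^+$.

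Finally, $p_t^\epsilon$, $N^\epsilon$ and $G_B^\epsilon$ are strictly positive on the chamber because $\a^+$ and $B\cap\a^+$ are connected. The strict positivity of $P^\epsilon$ is proven in \cite[Section 3.1]{GS}.
\end{proof}

Recall that the irreducible characters of $W(D_n)$ are indexed by the unordered pairs of partitions $\{\lambda,\mu\}$ with $|\lambda|+|\mu|=n$, where a pair with $\lambda=\mu$ gives two characters (\cite[Chap.~5]{GP}). We call such a character \emph{nested} if $\mu_j\leq\lambda_j$ for all $j$, or $\lambda_j\leq\mu_j$ for all $j$. By the \emph{Springer character} of a nilpotent orbit we always mean the one attached to the trivial local system on the orbit. The next result is proven in Appendix \ref{app}.

\begin{theorem}\label{bases}
The following characters have a positive basis:
\begin{enumerate}
\item all irreducible characters in the types $A_n$, $B_n$, $C_n$, $F_4$ and $G_2$;
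\item the nested characters in type $D_n$;
\item in every type, the Springer characters of the nilpotent orbits of the complex Lie algebra.
\end{enumerate}
\end{theorem}

\section{Asymptotic behavior of the sums at the origin}\label{asymp}

\subsection{The leading term}

The function $\sum_w\chi(w)\,e^{\langle X,w\cdot Y\rangle}$ is not identically zero, since the exponentials are linearly independent when $Y$ is regular. We denote its first nonzero homogeneous component by
\[
M_\chi(X,Y)=\frac1{b!}\sum_{w\in W}\chi(w)\,\langle X,w\cdot Y\rangle^b.
\]
This one polynomial governs all four kernels near $X=0$. For $\chi=\epsilon$, compare \cite[Section 3.1]{GS}.

\begin{prop}\label{origin}
Let $d\geq3$ and let $\K$ be a classical kernel. Let $Y\neq0$, with $|Y|=1$ if $\K=P$ and $|Y|<1$ if $\K=G_B$. Then for every $X\in\a$,
\[
\lim_{r\to0^+}r^{-b}\,\K^\chi(rX,Y)=\kappa(Y)\,M_\chi(X,Y),\qquad\text{where }\kappa(Y)>0.
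\]
\end{prop}

\begin{proof}
We have $\K(X,Y)=\Phi(|X|^2,|Y|^2,\langle X,Y\rangle)$, with $\Phi$ smooth near $(0,|Y|^2,0)$. Taylor's formula in the third variable gives
\[
\K(rX,w\cdot Y)=\sum_{k=0}^b\partial_3^k\Phi(r^2|X|^2,|Y|^2,0)\,\frac{r^k\langle X,w\cdot Y\rangle^k}{k!}+O(r^{b+1}).
\]
Summation against $\chi(w)$ removes the terms with $k<b$. So the limit exists, with $\kappa(Y)=\partial_3^b\Phi(0,|Y|^2,0)$. For $p_t$, $P$, $N$ and $G_B$ respectively, this number is
\begin{gather*}
(2t)^{-b}\,p_t(0,Y),\qquad \frac{2^b\,(d/2)_b}{|\partial B|},\qquad
c_d\,2^b\,(d/2-1)_b\,|Y|^{2-d-2b},\\
c_d\,2^b\,(d/2-1)_b\,\bigl(|Y|^{2-d-2b}-1\bigr).
\end{gather*}
All four are positive.
\end{proof}

\begin{cor}\label{negative}
Suppose that $d\geq3$ and that $M_\chi(X,Y)<0$ for some $X,Y\in\overline{\a^+}$. Then, for each classical kernel $\K$, the sum $\K^\chi$ takes a negative value on the chamber.
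\end{cor}

\begin{proof}
By continuity we may take $X,Y\in\a^+$. By homogeneity we may give $Y$ any positive length. Now apply Proposition \ref{origin}.
\end{proof}

\subsection{The root systems $D_n$}

Here $n\geq4$ and $\overline{\a^+}=\{x_1\geq\dots\geq x_{n-1}\geq|x_n|\}$. For a partition $\lambda$ of $m$, let $\chi_\lambda$ be the corresponding character of $S_m$, and put
\[
\Imm_\lambda(a_{ij})=\sum_{\sigma\in S_m}\chi_\lambda(\sigma)\prod_i a_{i\sigma(i)},\qquad
k(\lambda)=\sum_c\binom{\lambda'_c}{2},
\]
where the $\lambda'_c$ are the heights of the columns of $\lambda$. For a set of indices $I$, we write $V(u_I)=\prod_{i<j,\ i,j\in I}(u_i-u_j)$.

\begin{lemma}\label{imm}
Let $g(z)=\sum_{k\geq0}g_kz^k$. The series $\Imm_\lambda(g(u_iv_j))$ has no term of degree less than $k(\lambda)$ in $u$. Its component of degree $k(\lambda)$ is
\[
\prod_{j\geq1}g_{j-1}^{\lambda_j}\ \sum_{(I_c)}\ \prod_cV(u_{I_c})\,V(v_{I_c}),
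\]
where $(I_c)$ runs over the ordered partitions of $\{1,\dots,m\}$ with $|I_c|=\lambda'_c$.
\end{lemma}

\begin{proof}
For a partition $\theta$ of $m$, let $\epsilon_\theta$ be the character induced from the sign of the Young subgroup of type $\theta$. The formula for an induced character gives
\[
\sum_\sigma\epsilon_\theta(\sigma)\prod_ia_{i\sigma(i)}=\sum_{(I_c)\colon|I_c|=\theta_c}\ \prod_c\det(a_{ij})_{i,j\in I_c}.
\]
By the Cauchy--Binet formula, if $|I|=h$ then $\det(g(u_iv_j))_{i,j\in I}$ equals $g_0\cdots g_{h-1}V(u_I)V(v_I)$ plus terms of degree greater than $\binom h2$ in $u$.

By Young's rule, $\chi_\lambda-\epsilon_{\lambda'}$ is a linear combination of the $\epsilon_\theta$ with $\theta$ strictly greater than $\lambda'$ in the dominance order. For such $\theta$, strict convexity gives $\sum_c\binom{\theta_c}{2}>k(\lambda)$. Hence only $\epsilon_{\lambda'}$ contributes in degrees up to $k(\lambda)$. The constant follows since $\lambda$ has $\lambda_j$ columns of height at least $j$.
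\end{proof}

\begin{theorem}\label{Dneg}
If the irreducible character $\chi$ of $W(D_n)$ is not nested, then $M_\chi(X,Y)<0$ for some $X,Y\in\overline{\a^+}$.
\end{theorem}

\begin{proof}
Let $\chi$ correspond to $\{\lambda,\mu\}$, with $|\lambda|\geq|\mu|$ and $\lambda\neq\mu$. It is the restriction of the character $\chi_{\lambda,\mu}$ of $W(B_n)$. On the element with underlying permutation $\sigma$ and signs $\delta_1,\dots,\delta_n$, the value of $\chi_{\lambda,\mu}$ is
\[
\sum_{I\colon\sigma I=I,\ |I|=|\mu|}\chi_\lambda(\sigma|_{I^c})\,\chi_\mu(\sigma|_I)\prod_{i\in I}\delta_i.
\]
Summing first over the signs, we get
\begin{align*}
S_{\lambda,\mu}&:=\sum_{w\in W(B_n)}\chi_{\lambda,\mu}(w)\,e^{\langle X,w\cdot Y\rangle}\\
&\phantom{:}=2^n\sum_{|I|=|\mu|}\Imm_\lambda(\cosh x_iy_j)_{i,j\notin I}\ \Imm_\mu(\sinh x_iy_j)_{i,j\in I}.
\end{align*}
Since $\chi_{\mu,\lambda}=\delta_1\cdots\delta_n\,\chi_{\lambda,\mu}$, we have
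\begin{equation}\label{half}
\sum_{w\in W(D_n)}\chi(w)\,e^{\langle X,w\cdot Y\rangle}=\tfrac12\,(S_{\lambda,\mu}+S_{\mu,\lambda}).
\end{equation}

A \emph{filling} assigns to each column $c$ of $\lambda$ and of $\mu$ a set $I_c$, of size equal to the height $h_c$ of the column, so that these sets partition $\{1,\dots,n\}$. Apply Lemma \ref{imm} with $u_i=x_i^2$ and $v_i=y_i^2$, after taking the factors $x_iy_j$ out of the hyperbolic sines. The lowest component of $S_{\lambda,\mu}$ has degree $2k(\lambda)+2k(\mu)+|\mu|$ in $X$. It equals $2^n\,C_{\lambda,\mu}\,Q_{\lambda,\mu}$, where
\begin{align*}
C_{\lambda,\mu}&=\prod_j\bigl((2j-2)!\bigr)^{-\lambda_j}\bigl((2j-1)!\bigr)^{-\mu_j},\\
Q_{\lambda,\mu}(X,Y)&=\sum_{\text{fillings}}\ \prod_cV(u_{I_c})\,V(v_{I_c})\prod_{c\text{ column of }\mu}\ \prod_{i\in I_c}x_iy_i.
\end{align*}

We evaluate $Q_{\lambda,\mu}$ at a pair of singular points. Put $\nu_j=\lambda_j+\mu_j$ and let $l$ be the number of nonzero $\nu_j$. Choose distinct positive numbers $\eta_1,\dots,\eta_l$, in any order, and let $\eta_r$ be the smallest. Let $X$ have $\nu_j$ coordinates equal to $\eta_j$ for each $j$, arranged decreasingly, and let $Y=(x_1,\dots,x_{n-1},-x_n)$. Then $X,Y\in\overline{\a^+}$. Put $J_j=\{i\colon x_i=\eta_j\}$, so that $n\in J_r$.

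A filling contributes only if each $I_c$ meets each $J_j$ at most once. There are $\nu_j=|J_j|$ columns of height at least $j$. So $J_1$ must meet every column. After its removal, $J_2$ must meet every column of height at least $2$, and so on. A contributing filling is therefore a choice, for each $j$, of a bijection from $J_j$ onto the set of columns of height at least $j$.

All the contributions have the same absolute value,
\[
\prod_cV(\eta_1^2,\dots,\eta_{h_c}^2)^2\ \prod_j\eta_j^{2\mu_j}.
\]
A contribution is negative exactly when $n$ is sent to a column of $\mu$, and this happens for a proportion $\mu_r/\nu_r$ of them. Hence
\begin{equation}\label{Q}
Q_{\lambda,\mu}(X,Y)=A\,(\lambda_r-\mu_r)\prod_j\eta_j^{2\mu_j},
\end{equation}
where $A=\nu_r^{-1}\prod_j\nu_j!\,\prod_cV(\eta_1^2,\dots,\eta_{h_c}^2)^2$ is positive and symmetric in $\lambda$ and $\mu$.

Suppose first that $|\lambda|>|\mu|$. Then $S_{\mu,\lambda}$ starts in a higher degree than $S_{\lambda,\mu}$, and $M_\chi=2^{n-1}C_{\lambda,\mu}Q_{\lambda,\mu}$ by \eqref{half}. As $\chi$ is not nested, we can choose $r$ with $\mu_r>\lambda_r$. Then \eqref{Q} is negative.

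Suppose now that $|\lambda|=|\mu|$, and put $m_j=\mu_j-\lambda_j$. The two series start in the same degree. By \eqref{Q}, the component of \eqref{half} of that degree takes at $(X,Y)$ the value
\begin{equation}\label{equal}
-2^{n-1}A\,m_r\Bigl(C_{\lambda,\mu}\prod_j\eta_j^{2\mu_j}-C_{\mu,\lambda}\prod_j\eta_j^{2\lambda_j}\Bigr).
\end{equation}
The bracket has the sign of
\[
L=\sum_jm_j\log\frac{\eta_j^2}{2j-1}.
\]
It suffices to arrange that $m_rL>0$, for then this component is nonzero, so that it is $M_\chi$, and \eqref{equal} is negative.

If there are indices $r\neq s$ with $m_rm_s>0$, we take $\eta_r$ smallest and $\eta_s$ very large. Otherwise, since $\sum_jm_j=0$, exactly two of the $m_j$ are nonzero, say $m_r=-m_s$ with $r<s$. Then
\[
m_rL=m_r^2\,\log\frac{(2s-1)\,\eta_r^2}{(2r-1)\,\eta_s^2},
\]
which is positive when all the $\eta_j$ are close to $1$ and $\eta_r$ is the smallest.
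\end{proof}

\begin{example}
The only character of $W(D_4)$ which is not nested is $\{(2),(1,1)\}$, the character of $\Lambda^2\a$. For $X=(3,2,2,2)$ and $Y=(3,2,2,-2)$, formula \eqref{equal} gives $M_\chi(X,Y)=-800$. This agrees with a direct summation:
\begin{align*}
\sum_w\chi(w)\,e^{z\langle X,w\cdot Y\rangle}&=4\,(\cosh13z-2\cosh12z+2\cosh8z-\cosh3z)\\
&=-800\,z^4+O(z^6).
\end{align*}
\end{example}

\subsection{The root systems $E_6$, $E_7$ and $E_8$}

\begin{theorem}\label{Eneg}
Let $\Sigma$ be of type $E_6$, $E_7$ or $E_8$, and let $\chi$ be the character of the irreducible representation $\Lambda^2\a$. Then $M_\chi(X,Y)<0$ for some $X,Y\in\overline{\a^+}$.
\end{theorem}

\begin{proof}
The two smallest degrees of basic invariants are $2$ and $q$, where $q=5,6,8$ respectively, and all the other degrees exceed $q$. By Solomon's theorem \cite{Solomon}, the equivariant polynomial maps $\a\to\Lambda^2\a$ form a free module over the invariants. A basis is given by the $\nabla f_i\wedge\nabla f_j$, $i<j$, where the $f_i$ are basic invariants. So there is no such map of degree less than $q$, and those of degree $q$ are the multiples of
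\[
\psi(X)=X\wedge\nabla f(X).
\]
Here $f$ is any homogeneous invariant of degree $q$ which is not a multiple of $|X|^q$.

For the Fischer inner product, $\langle X,Y\rangle^k/k!$ is the reproducing kernel of the homogeneous polynomials of degree $k$. Hence $\sum_w\chi(w)\langle X,w\cdot Y\rangle^k$ is a positive multiple of the reproducing kernel of their $\chi$-isotypic part. This part is zero for $k<q$. For $k=q$ it is spanned by the coordinates of $\psi$ in an orthonormal basis, and by Schur's lemma these are orthogonal and of equal norm. Therefore
\begin{equation}\label{psi}
M_\chi(X,Y)=c\,\langle\psi(X),\psi(Y)\rangle,\qquad c>0.
\end{equation}

Normalize the roots by $|\alpha|^2=2$. We claim that, for a suitable $f$, the function $f(X)/|X|^q$ takes three different values at the fundamental weights of the three end nodes of the diagram. We number the fundamental weights $\omega_i$ as in \cite{Bourbaki}.

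For $E_6$, take $f(X)=\sum_{v\in W\omega_1}\langle v,X\rangle^5$. Then
\[
f(\omega_1)=(4/3)^5+16\,(1/3)^5+10\,(-2/3)^5>0.
\]
If $w_0$ is the longest element, then $-w_0$ changes the sign of $f$, exchanges $\omega_1$ and $\omega_6$, and fixes $\omega_2$. So $f(\omega_6)<0=f(\omega_2)$.

For $E_7$ and $E_8$, take $f(X)=\sum_{\alpha>0}\alpha(X)^q$. In the following table, $n_j$ is the number of roots with $\alpha(\omega)=j$.
\[
\begin{array}{c|ccc|ccc}
&\multicolumn{3}{c|}{E_7}&\multicolumn{3}{c}{E_8}\\
\omega&\omega_1&\omega_2&\omega_7&\omega_1&\omega_2&\omega_8\\ \hline
n_1,n_2,\dots&32,1&35,7&27&64,14&56,28,8&56,1\\
|\omega|^2&2&7/2&3/2&4&8&2\\
f(\omega)/|\omega|^q&12&552/49&8&57/4&933/64&39/2
\end{array}
\]
This proves the claim, and it also shows that $f$ is not a multiple of $|X|^q$.

Call the three weights $\varpi_1,\varpi_2,\varpi_3$. Let $X$ lie in the open plane cone spanned by $\varpi_i$ and $\varpi_j$. The vector $\nabla f(X)$ is fixed by the stabilizer of $X$, so it lies in the plane of the cone. Thus $\psi(X)$ is a multiple of $\varpi_i\wedge\varpi_j$. It does not vanish on the whole cone, since $f(X)/|X|^q$ is not constant there. We obtain $X_1,X_2,X_3\in\overline{\a^+}$ and nonzero numbers $a_1,a_2,a_3$ such that
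\[
\psi(X_1)=a_1\,\varpi_2\wedge\varpi_3,\quad \psi(X_2)=a_2\,\varpi_3\wedge\varpi_1,\quad \psi(X_3)=a_3\,\varpi_1\wedge\varpi_2.
\]
Let $\Gamma$ be the Gram matrix of $\varpi_1,\varpi_2,\varpi_3$. The inner products of these three bivectors are the cofactors of $\Gamma$. So \eqref{psi} gives
\[
M_\chi(X_i,X_j)=c\,a_ia_j\,\det\Gamma\,(\Gamma^{-1})_{ij}.
\]

Now $\Gamma$ is a principal submatrix of the inverse of the Cartan matrix, so $\Gamma^{-1}$ is a Schur complement of the Cartan matrix. Let $H$ be the Cartan matrix of the connected diagram left after deleting the end nodes, and let $i'$ be the neighbor of the $i$-th end node. Then $(\Gamma^{-1})_{ij}=-(H^{-1})_{i'j'}<0$ for $i\neq j$, because all entries of $H^{-1}$ are positive. Consequently
\[
M_\chi(X_1,X_2)\,M_\chi(X_2,X_3)\,M_\chi(X_3,X_1)<0,
\]
and one of the three factors is negative.
\end{proof}

\section{Classification of the positive sums}\label{class}

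\begin{theorem}\label{main}
Let $\Sigma$ be irreducible of rank $d\geq2$. Let $\K$ be one of the kernels $p_t$, $P$, $G_B$ or, if $d\geq3$, $N$. The following are equivalent.
\begin{enumerate}
\item For every irreducible character $\chi$, we have $\K^\chi\geq0$ on the chamber.
\item Every irreducible character satisfies the Schur inequality.
\item Every irreducible character is wall-positive.
\item Every irreducible character has a positive basis.
\item The Dynkin diagram of $\Sigma$ has no branch point.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{bases} gives (5)$\Rightarrow$(4), and (4)$\Rightarrow$(3) is clear. Theorem \ref{suff} gives (3)$\Rightarrow$(2). We have (2)$\Rightarrow$(1) because $\K^\epsilon\geq0$.

If (5) fails, then $\Sigma$ is of type $D_n$ with $n\geq4$, or of type $E$. In the first case the character $\{(n-2),(1,1)\}$ is not nested, and Theorem \ref{Dneg} applies. In the second case Theorem \ref{Eneg} applies. In both cases (1) fails by Corollary \ref{negative}.
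\end{proof}

\begin{theorem}\label{mainD}
Let $\chi$ be an irreducible character of $W(D_n)$, $n\geq4$, and let $\K$ be any one of the four classical kernels. The following are equivalent.
\begin{enumerate}
\item We have $\K^\chi\geq0$ on the chamber.
\item The character $\chi$ satisfies the Schur inequality.
\item The character $\chi$ is wall-positive.
\item The character $\chi$ has a positive basis.
\item The character $\chi$ is nested. Equivalently, it is the Springer character of a nilpotent orbit of $\mathfrak{so}(2n)$ over an algebraically closed field of characteristic $2$.
\end{enumerate}
\end{theorem}

\begin{proof}
The two forms of (5) are equivalent by the known result (S3) recalled in Appendix \ref{app}. The implications (5)$\Rightarrow$(4)$\Rightarrow$(3)$\Rightarrow$(2)$\Rightarrow$(1) follow from Theorems \ref{bases} and \ref{suff} as before. Theorem \ref{Dneg} and Corollary \ref{negative} give (1)$\Rightarrow$(5).
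\end{proof}

Theorems \ref{suff}, \ref{bases} and \ref{Eneg}, with Corollary \ref{negative}, also give the following.

\begin{cor}\label{mainE}
In the types $E_6$, $E_7$ and $E_8$, the Springer characters of the complex nilpotent orbits satisfy the Schur inequality. For the character of $\Lambda^2\a$, the sum of each classical kernel takes negative values on the chamber.
\end{cor}

\begin{remark}
The first assertion covers $21$ of the $25$ irreducible characters of $W(E_6)$, $45$ of the $60$ of $W(E_7)$, and $70$ of the $112$ of $W(E_8)$. We have not decided the remaining ones, apart from $\Lambda^2\a$. Theorem \ref{mainD} suggests that the positive characters might be the Springer characters of nilpotent orbits in all characteristics.
\end{remark}

\section{Applications to the Dyson Brownian Motion}\label{dyson}

The transition density of the Dyson Brownian Motion on $\a^+$ is
\[
p_t^{\rm D}(X,Y)=\frac{\pi(Y)}{\pi(X)}\,p^\epsilon_t(X,Y),
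\]
see \cite{Grabiner} and \cite[Section 5]{GS}.

Suppose that we observe only the folded process $Z$ of Section \ref{sums}. Given $Z_0=X$ and $Z_t=Y$, the unobserved chamber $w_t$ has the law
\[
\vartheta(w)=\frac{p_t(X,w\cdot Y)}{\sum_{u\in W}p_t(X,u\cdot Y)}.
\]
In type $A$ this is the law of the permutation undergone by independent Brownian particles whose initial and final sets of positions are known. Let $\bar\vartheta(w)=|W|^{-1}\sum_u\vartheta(uwu^{-1})$. This class function describes the conjugacy class of $w_t$.

\begin{cor}
For an irreducible root system of rank at least $2$, the following are equivalent.
\begin{enumerate}
\item For all $t>0$ and $X,Y\in\a^+$,
\[
p_t^{\rm D}(X,Y)=\frac{\pi(Y)}{\pi(X)}\ \min_{\chi\text{ irreducible}}\ \frac{p_t^\chi(X,Y)}{\chi(1)}.
\]
\item For all $t>0$ and $X,Y\in\a^+$, the function $\bar\vartheta$ is positive definite on $W$.
\item The Dynkin diagram has no branch point.
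\end{enumerate}
\end{cor}

\begin{proof}
Statement (1) is the inequality \eqref{schur} for $p_t$ and all $\chi$. The coefficient of $\chi$ in the expansion of $\bar\vartheta$ is a positive multiple of $p_t^\chi(X,Y)$, so (2) says that all these sums are nonnegative. By Theorem \ref{main}, each of the two statements is equivalent to (3).
\end{proof}

\begin{remark}
Let $U$ be a bounded continuous $W$-invariant potential. The Feynman--Kac weight $\exp(-\int_0^tU(\beta_s)\,ds)$ is a function of $Z$. So the proof of Theorem \ref{suff} also gives \eqref{schur}, for wall-positive $\chi$, for the heat kernel of $\Delta-U$. A constant potential is the one that arises for curved complex symmetric spaces in \cite[Section 5]{GS}.
\end{remark}

\appendix

\section{The positive basis property}\label{app}

In this appendix we prove Theorem \ref{bases}. The characters of degree one need no argument, since each $e_i$ acts on them by $0$ or $1$.

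\subsection{Types $A_n$, $B_n$ and $C_n$}

We use Young's seminormal form (\cite{Ram}). The basis vectors $v_T$ are indexed by standard tableaux in type $A$, and by standard pairs of tableaux in the types $B$ and $C$. An adjacent transposition $s$ acts by
\[
s\,v_T=a\,v_T+(1+a)\,v_{sT},
\]
where $v_{sT}=0$ if $sT$ is not standard. The number $a$ is the inverse of an axial distance, or $0$ if the two entries lie in different tableaux, so $|a|\leq1$. In the types $B$ and $C$, the remaining simple reflection acts diagonally with entries $\pm1$. Hence all the matrices $1+s_i$ are nonnegative.

\subsection{Springer characters and type $D_n$}

Let $\bf G$ be a simple adjoint group with Weyl group $W$ and Lie algebra $\g$, over an algebraically closed field. We assume either that the field is $\C$, or that it has characteristic $2$ and $\bf G$ is of type $D_n$. Let $\bf B$ be a Borel subgroup with Lie algebra $\mathfrak b$, and put
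\[
\tilde\g=\{(x,g{\bf B})\colon\Ad(g^{-1})x\in\mathfrak b\},\qquad\varphi(x,g{\bf B})=x,\qquad\mathcal B_x=\varphi^{-1}(x).
\]
We use $\ell$-adic cohomology with $\ell\neq2$, and the following known results. For (S1) and (S2), see \cite{BM} over $\C$, and \cite{Xue1} and \cite[Sections 2.3, 3.2, 3.3]{Xue2} in characteristic $2$. For (S3), which goes back to Spaltenstein, see \cite[Sections 2.3 and 2.6]{Xue3}.

\begin{itemize}
\item[(S1)] Over the regular semisimple elements, $\varphi$ is a Galois covering with group $W$. The complex $R\varphi_*\Ql$ is the intersection cohomology extension of its restriction to this open set. In particular $W$ acts on it, and its endomorphisms are determined by their restrictions.
\item[(S2)] Let $x$ be nilpotent, $d_x=\dim\mathcal B_x$, and let $A(x)$ be the component group of the centralizer of $x$. The $A(x)$-invariant part of $H^{2d_x}(\mathcal B_x)$ is an irreducible $W$-module. Its character is the Springer character of the orbit of $x$.
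\item[(S3)] In type $D_n$ and characteristic $2$, the Springer characters of the nilpotent orbits are exactly those indexed by the pairs $\{\lambda,\mu\}$ with $\mu_j\leq\lambda_j$ for all $j$. Both characters occur when $\lambda=\mu$.
\end{itemize}

The next statement is the positivity in Hotta's formula (\cite{Hotta}, see also \cite{KL}). We include an argument which applies in both of our cases.

\begin{prop}\label{springer}
The Springer character of a nilpotent orbit of $\g$ has a positive basis.
\end{prop}

\begin{proof}
Let $D=\dim\g$. Define $\varphi_i\colon\tilde\g_i\to\g$ like $\varphi$, with $\bf B$ replaced by the minimal parabolic subgroup attached to $s_i$. Then $\varphi=\varphi_i\circ f$, where $f\colon\tilde\g\to\tilde\g_i$ is a proper map between smooth varieties of dimension $D$. Over the regular semisimple elements, $f$ is the quotient by $\{1,s_i\}$.

Compose the trace map and the adjunction map,
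\[
Rf_*\Ql\longrightarrow\Ql\longrightarrow Rf_*\Ql,
\]
and apply $R\varphi_{i*}$. The resulting endomorphism of $R\varphi_*\Ql$ equals $1+s_i$ over the regular semisimple elements. By (S1) it equals $1+s_i$ everywhere. Passing to cohomology with supports over $x$, we see that $1+s_i$ acts as $f^*f_*$ on
\[
\mathcal H=H^{2D-2d_x}_{\mathcal B_x}(\tilde\g).
\]
The $W$-module $\mathcal H$ is dual to $H^{2d_x}(\mathcal B_x)$. It has a basis formed by the classes $[C]$ of the $d_x$-dimensional irreducible components $C$ of $\mathcal B_x$.

The cycle class is compatible with proper direct images, and with inverse images of the expected dimension (\cite[Cycle]{SGA}). If $\dim f(C)<d_x$, then $f_*[C]=0$. Otherwise $f_*[C]$ is a positive integer multiple of $[f(C)]$. In that case $f^{-1}(f(C))$ has the expected dimension $d_x$, since it is contained in $\mathcal B_x$. So $f^*[f(C)]$ is the sum of the classes of its components, weighted by intersection multiplicities, and these are positive integers (\cite[Sections 7.1 and 8.2]{Fulton}). Thus $1+s_i$ has a nonnegative integer matrix in the basis $[C]$.

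The group $A(x)$ permutes this basis and commutes with $W$. The sums over its orbits form a basis of $\mathcal H^{A(x)}$, in which each $1+s_i$ again has a nonnegative integer matrix. These matrices define a rational representation of $W$. By (S2), and because the characters of $W$ are real, its character is the Springer character.
\end{proof}

Over $\C$ this is part (3) of Theorem \ref{bases}. In characteristic $2$, together with (S3), it is part (2).

\subsection{Type $F_4$}

Number the nodes along the diagram, so that $s_2s_3$ has order $4$. There are $25$ irreducible characters, which we name as in \cite[Section 13.2]{Carter}.

Sending $s_1,s_2$ to the Coxeter generators of one copy of $S_3$, and $s_3,s_4$ to those of another, defines a surjection $W\to S_3\times S_3$. Nine characters factor through it. They have positive bases, namely the tensor products of positive bases for $S_3$.

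The other sixteen are
\begin{gather*}
\phi_{4,1},\ \phi'_{4,7},\ \phi''_{4,7},\ \phi_{4,13},\qquad
\phi_{9,2},\ \phi'_{9,6},\ \phi''_{9,6},\ \phi_{9,10},\qquad \phi_{12,4},\ \phi_{16,5},
\end{gather*}
four characters of degree $8$, and two of degree $6$. One of the last two is the character of $\Lambda^2\a$. By the Springer correspondence for the complex Lie algebra (\cite{Shoji}, \cite[Section 13.3]{Carter}), all sixteen are Springer characters of nilpotent orbits except three: one of the pair $\phi_{4,7}$, one of the pair $\phi_{9,6}$, and $\Lambda^2\a$. Proposition \ref{springer} applies to those thirteen.

The automorphism $s_i\mapsto s_{5-i}$ of $W$ preserves the positive basis property. It exchanges $\phi'_{4,7}$ with $\phi''_{4,7}$, and $\phi'_{9,6}$ with $\phi''_{9,6}$. So only $\Lambda^2\a$ remains.

We use the basis $\alpha_j\wedge\alpha_k$, $j<k$. On $\a$ we have $e_i\alpha_i=0$ and $e_i\alpha_j=\alpha_j+c_{ij}\alpha_i$ for $j\neq i$, where $c_{ij}\geq0$ and $c_{ij}=0$ unless $|i-j|=1$. It follows that $e_i(\alpha_j\wedge\alpha_k)=0$ if $i\in\{j,k\}$. Otherwise
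\[
e_i(\alpha_j\wedge\alpha_k)=\alpha_j\wedge\alpha_k+c_{ij}\,\alpha_i\wedge\alpha_k+c_{ik}\,\alpha_j\wedge\alpha_i.
\]
In this formula $c_{ij}\neq0$ forces $i<k$, and $c_{ik}\neq0$ forces $j<i$. Hence the basis is positive.

\subsection{Type $G_2$}

The two irreducible representations of degree $2$ are given by
\[
1+s_1=\begin{pmatrix}0&c\\0&2\end{pmatrix},\qquad
1+s_2=\begin{pmatrix}2&0\\c&0\end{pmatrix},\qquad c=\sqrt3\ \text{ or }\ c=1.
\]
This completes the proof of Theorem \ref{bases}.

\end{document}
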